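# Sharp Limits of Noise Covariance Identification for Discrete-Time Linear Systems without Strong Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-cISSIM of You, Huang and Zhang estimates a linear plant and its noise covariances from one periodic experiment. Its covariance estimate is consistent under strong detectability, which requires as many independent outputs as states. Otherwise it returns a *nominal* solution that fits the output correlations. This paper determines how accurately the process noise covariance can be estimated with $n$ states, $p$ independent outputs and $N$ samples. The plant is stable and observable with a nonsingular state matrix, the noises are Gaussian, and the output noise is nondegenerate. The upper bounds assume plant estimates of accuracy $N^{-1/2}$. There are three results:

1. At a nonzero identifiable covariance, the local minimax rate is $N^{-1/(4\kappa)}$, where $\kappa$ is the largest order of a zero of the noise channel. It is $N^{-1/2}$ if there is no zero.
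2. For $p=1$, the minimax rate for approaching the set of nominal solutions, over bounded covariances, is $N^{-1/2}$ for $n\le3$ and $N^{-1/(4\lfloor n/2\rfloor-4)}$ for $n\ge4$. An explicit algorithm attains it.
3. For $1<p<n$, no estimator approaches that set uniformly over bounded covariances.

## 1. Introduction

Two lines of research address the identification of noise covariances in a linear time-invariant plant: *correlation methods* and *stochastic realization*.

Correlation methods fit the covariances to sample correlations. A standard example is autocovariance least squares (ALS) [2], together with its semidefinite programming (SDP) form [3]. Uniqueness conditions are given in [3, 4], and in [5] for plants with unknown inputs. These results decide whether the covariances are determined, but not how much data is needed when the linear regression is underdetermined.

Stochastic realization describes all covariances that give the same spectrum through a linear matrix inequality [6, 7]. Its solution set is governed by the zeros of the spectral factors, and zeros on the unit circle cause fractional sensitivity in the associated Riccati equations [8]. For one output, the solution set is a Gram spectrahedron [9].

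This paper starts from the **discrete-cISSIM** [1], which identifies the plant from a periodic excitation and applies an SDP to the residuals. Its covariance estimate is consistent under **strong detectability**: $A$ is nonsingular and $C$ has full column rank [1, Assumption 7]. Without that condition, [1, Remark 5] observes that the SDP still reproduces the correlations. The question considered here is how close this method, or any other, can come to a covariance that reproduces them exactly.

The **main results**, under the assumptions of Section 2, are as follows:

- At every nonzero identifiable covariance, the SDP of [1] attains the local minimax rate. On every plant with $p<n$, that rate can be as slow as $N^{-1/(4(n-p))}$ (Theorem 3).
- For one output, a post-processing step attains the minimax rate for nominal solutions. The exponent changes only at every second order (Theorem 4).
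- For $1<p<n$, uniform consistency is impossible even for nominal solutions (Theorem 4).

To the author's knowledge, these rates are new. The identifiability criterion in Theorem 1(a) adapts the classical theory [6, 7], and the dissipation argument used to prove Theorem 1 comes from [6].

Section 2 states the problems, Section 3 develops the deterministic theory, and Section 4 gives the algorithms. Section 5 proves the rates, Section 6 gives examples, and Section 7 concludes.

**Notations:** For real $x$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is any fixed norm on matrices or on polynomials of bounded degree. The relation $a\lesssim b$ means $a\le cb$. The constant $c$ may depend on the fixed model data, but not on $N$ or on a small parameter.

## 2. Problem Formulation

The plant is that of [1]:
$$
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y^{\rm m}_k=Cx_k+Du_k+\nu_k,\qquad u^{\rm m}_k=u_k+\tau_k .
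$$
The noises are independent, white, zero-mean and Gaussian. Their covariances are $Q\in\mathbb R^{n\times n}$, $R\in\mathbb R^{p\times p}$ and $\Sigma_{\tau\tau}$.

**Assumption 1.** $A$ is Schur stable and nonsingular, $(C,A)$ is observable, and $C$ has full row rank $p$.

**Assumption 2.** The excitation is deterministic with known period $T$, and $N$ is a multiple of $T$. The plant is in steady state, and $R\succ0$.

**Assumption 3.** Estimates $(\hat A,\hat C)$ are available in a fixed state basis. Their error is $O_P(N^{-1/2})$, uniformly over bounded $Q$.

Only the upper bounds use Assumption 3, which includes the case of a known plant. The lower bounds hold even if everything except $Q$ is known.

Let $\Xi(Q)$ solve $\Xi=A\Xi A^T+Q$, and put $\pi(Q)=\Xi(Q)C^T$. The output disturbance $r_k=y_k^{\rm m}-\mathbb Ey_k^{\rm m}$ has correlations
$$
\Xi_{rr}^0=C\pi(Q)+R,\qquad \Xi_{rr}^l=CA^l\pi(Q)\quad(l\ge1).\tag{1}
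$$
By Assumption 1, lags $0,\dots,n$ determine $\pi(Q)$ and $R$, and these determine all lags. The exact **nominal solutions** therefore form the set
$$
\mathcal S(Q)=\{Q'\succeq0:\ \pi(Q')=\pi(Q)\}.
$$
The covariance $Q$ is **identifiable** if $\mathcal S(Q)=\{Q\}$. Since $\operatorname{tr}C\pi(Q)=\operatorname{tr}(W_oQ)$, where $W_o\succ0$ is the observability Gramian,
$$
\|Q\|\lesssim\|\pi(Q)\|\qquad(Q\succeq0).\tag{2}
$$

**Problem 1** (covariance identification). Given an identifiable $Q_0$, find the minimax rate for the loss $\|\hat Q-Q\|$ on
$$
\mathcal U_N(Q_0)=\{Q\succeq0:\ \|\pi(Q)-\pi(Q_0)\|\le N^{-1/2}\}.
$$

**Problem 2** (nominal covariance identification). Find the minimax rate for the loss $\operatorname{dist}(\hat Q,\mathcal S(Q))$ on $\{0\preceq Q\preceq I\}$.

A sequence $\epsilon_N$ is the **minimax rate** if both of the following hold:

- Some estimator has loss $O_P(\epsilon_N)$, uniformly on the class.
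- For some $c>0$ and all large $N$, every estimator has loss at least $c\epsilon_N$ with probability at least $1/4$ at some member of the class.

Problem 2 accepts any exact nominal solution. Its lower bounds therefore apply to every rule for choosing one, including the minimum-phase and minimum-trace rules.

## 3. Identifiability Theory

### 3.1 Noise Zeros

Write $Q=GG^T$ with $G$ of full column rank. A number $z\in\mathbb C$ is a **noise zero** if $(A-zI)v\in\operatorname{im}Q$ for some nonzero $v\in\ker C$, with both subspaces complexified. Infinity is a noise zero if $\ker C\cap\operatorname{im}Q\ne0$.

Suppose infinity is not a zero. Let $U$ be an orthonormal basis matrix of $\ker C$. A basis matrix $M$ of $\ker Q$ can then be chosen so that
$$
M^TU=\begin{bmatrix}I\\0\end{bmatrix},\qquad M^TAU=\begin{bmatrix}F_1\\F_2\end{bmatrix}.\tag{3}
$$
The noise zeros are the unobservable eigenvalues of $(F_2,F_1)$. The image under $U$ of the unobservable subspace is the largest $\mathcal V\subset\ker C$ with $A\mathcal V\subset\mathcal V+\operatorname{im}Q$. A basis matrix $V$ of $\mathcal V$ satisfies
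$$
AV=VJ+GH,\qquad CV=0,\tag{4}
$$
where $J$ represents the unobservable part of $F_1$. The **zero order** $\kappa$ is the size of the largest Jordan block of $J$, with $\kappa=0$ if there are no zeros.

**Theorem 1.** *Suppose Assumption 1 holds and $Q\succeq0$.*

*(a) $Q$ is identifiable if and only if all its noise zeros lie on the unit circle.*

*In that case, put $\gamma=1/\max(1,2\kappa)$.*

*(b) If $Q'\succeq0$ and $\|\pi(Q')-\pi(Q)\|\le\epsilon\le1$, then $\|Q'-Q\|\lesssim\epsilon^\gamma$.*

*(c) If $Q\neq0$, then for every small $\epsilon>0$ there is $Q'\succeq0$ with*
$$
\operatorname{rank}Q'\le\operatorname{rank}Q,\qquad \|\pi(Q')-\pi(Q)\|\lesssim\epsilon,\qquad \|Q'-Q\|\gtrsim\epsilon^\gamma .
$$

*Proof.* **Necessity in (a).** It suffices to find a real symmetric $\Delta\ne0$ with $C\Delta=0$ and $Q+\Delta-A\Delta A^T\succeq0$. For a zero at infinity, take $\Delta=-svv^T$ with $0\ne v\in\ker C\cap\operatorname{im}Q$ and small $s>0$.

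For a finite zero with $|z|\ne1$, put $g=(A-zI)v$ and choose $c>0$ with $Q\succeq cgg^*$. Then
$$
Q+s(vv^*-Avv^*A^T)\succeq
\begin{bmatrix}v&g\end{bmatrix}
\begin{bmatrix}s(1-|z|^2)&-sz\\-s\bar z&c-s\end{bmatrix}
\begin{bmatrix}v&g\end{bmatrix}^* .
$$
The right side is positive semidefinite for small $s$ with the sign of $1-|z|^2$. Take $\Delta=s\operatorname{Re}(vv^*)$.

**Part (b), which implies sufficiency in (a).** Since $\Xi(Q'-Q)C^T=O(\epsilon)$, there is a symmetric $X$ with $\Xi(Q'-Q)=UXU^T+O(\epsilon)$. Hence
$$
0\preceq Q'=Q+UXU^T-AUXU^TA^T+O(\epsilon).\tag{5}
$$
Fix a unit vector $a$. Call a real series $\xi(\lambda)=\sum_{k\ge0}\xi_k\lambda^k$ *admissible* if
$$
U^T(I-\lambda A^T)\xi(\lambda)=a .
$$
This means $U^T\xi_0=a$ and $U^T\xi_{k+1}=U^TA^T\xi_k$. For a square-summable admissible series, evaluate (5) at each $\xi_k$ and add. The terms containing $X$ telescope, so
$$
-a^TXa\lesssim\sum_k\big(\xi_k^TQ\xi_k+\epsilon|\xi_k|^2\big).\tag{6}
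$$

Two admissible series are needed, both linear in $a$. By observability, deadbeat control of $(A^T,C^T)$ gives an admissible polynomial $\xi^{(1)}$.

For the second, put $\xi^{(2)}_k=M[a_k^T\ \ b_k^T]^T$, where $a_0=a$ and $a_{k+1}=F_1^Ta_k+F_2^Tb_k$. This series is admissible by (3), and $Q\xi^{(2)}=0$. Choose $b_k$ by a feedback that makes the controllable part nilpotent. Then $\varphi\xi^{(2)}$ is a polynomial, where
$$
\varphi(\lambda)=\prod_{\text{distinct zeros }z}(1-z\lambda)^\kappa .
$$
If $\kappa=0$, using $\xi^{(2)}$ in (6) gives $-a^TXa\lesssim\epsilon$.

Otherwise, let $0<\delta\le1$ and $\psi(\lambda)=\varphi(\lambda)/\varphi((1-\delta)\lambda)$. The series
$$
\xi=\psi\xi^{(2)}+(1-\psi)\xi^{(1)}
$$
is admissible and square-summable. On the unit circle, each first-order factor of $\psi$ differs from $1$ by $\delta/|1-(1-\delta)z\lambda|\le1$. Therefore
$$
\|1-\psi\|_{L^2}^2\lesssim\delta,\qquad
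\|\psi\xi^{(2)}\|_{L^2}^2\lesssim\int_{-\pi}^{\pi}\frac{d\theta}{(\delta^2+\theta^2)^\kappa}\lesssim\delta^{1-2\kappa}.
$$
By Parseval's identity, (6) gives $-a^TXa\lesssim\delta+\epsilon\delta^{1-2\kappa}$. The choice $\delta=\epsilon^\gamma$ yields $-a^TXa\lesssim\epsilon^\gamma$.

For the opposite inequality, multiply (5) by $A^{-1}$ on the left and $A^{-T}$ on the right. This replaces $(A,Q,X)$ by $(A^{-1},A^{-1}QA^{-T},-X)$. The zeros are inverted, and (4) shows that $\mathcal V$ is unchanged and $J$ becomes $J^{-1}$. Thus $\kappa$ is unchanged. The argument after (5) did not use stability, so it gives $a^TXa\lesssim\epsilon^\gamma$. Hence $\|X\|\lesssim\epsilon^\gamma$, and (5) proves (b).

**Part (c).** For $\kappa=0$, take $Q'=(1+\epsilon)Q$. For $\kappa\ge1$, the pair $(H,J)$ is observable by (4) and the observability of $(C,A)$. Define $X\succeq0$ by
$$
a^TXa=\min_{b_0,b_1,\ldots}\sum_{k\ge0}\big(\epsilon|a_k|^2+|b_k|^2\big),\qquad a_0=a,\quad a_{k+1}=J^Ta_k+H^Tb_k .
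$$
By Bellman's equation, the quadratic form
$$
\epsilon|a|^2+|b|^2+(J^Ta+H^Tb)^TX(J^Ta+H^Tb)-a^TXa
$$
is nonnegative and vanishes on the graph of the optimal feedback. Its rank is thus at most $\dim b=\operatorname{rank}Q$. Substituting $a=V^T\xi$ and $b=G^T\xi$ shows that
$$
Q'=Q+\epsilon VV^T-VXV^T+AVXV^TA^T
$$
is positive semidefinite with rank at most $\operatorname{rank}Q$. Moreover, $\Xi(Q'-Q)=\epsilon\,\Xi(VV^T)-VXV^T$. Hence $\pi(Q'-Q)=O(\epsilon)$, and it remains to prove $\|X\|\gtrsim\epsilon^\gamma$.

Let $L=\lceil\epsilon^{-\gamma}\rceil$. Since $\|J^k\|\asymp(1+k)^{\kappa-1}$, some unit vector $a$ has a free response whose $\ell^2$ norm on $0\le k<L$ is $\gtrsim L^{\kappa-1/2}$. If $\sum|b_k|^2\le c/L$, the Cauchy–Schwarz inequality bounds the same norm of the forced response by $O(\sqrt c\,L^{\kappa-1/2})$.

Fix $c$ small. Every control then either has energy above $c/L$ or incurs a state cost $\gtrsim\epsilon L^{2\kappa-1}$. Both quantities are $\gtrsim\epsilon^\gamma$. ∎

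**Remark 1** (attainable zero orders). Every $\kappa\in\{1,\dots,n-p\}$ occurs at an identifiable covariance of every plant. Choose coordinates with $C=[0\ \ I]$, so that $(A_{21},A_{11})$ is observable. By Heymann's lemma and single-output pole placement, some $L$ makes $A_{11}+LA_{21}$ cyclic with any prescribed real characteristic polynomial. Prescribe a $\kappa$-fold root at $1$ and simple roots elsewhere on the unit circle. Any $Q$ with $\operatorname{im}Q=\ker[I\ \ L]$ then has $J=A_{11}+LA_{21}$.

The next lemma is a version, for fixed $(A,C)$, of the known generic absence of zeros in tall systems [10].

**Lemma 1.** *Suppose Assumption 1 holds and $1\le r<p$. For a dense set of $G\in\mathbb R^{n\times r}$, the covariance $GG^T$ has no noise zeros.*

*Proof.* A finite zero gives $Gw=(A-zI)v$, where $w\ne0$ by observability. The complex variety of such triples $(z,[v:w],G)$ has dimension at most
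$$
1+(n-p+r-1)+n(r-1)<nr .
$$
Its projection to $G$ lies in a proper algebraic set. Generically $CG$ is also injective, which excludes infinity. ∎

### 3.2 Kernel Representation for One Output

Let $p=1$ and $d=n-1$. A **positive kernel** of order $d$ is a finite sum
$$
K(s,s')=\sum_ih_i(s)h_i(s'),
$$
where the $h_i$ are real polynomials of degree at most $d$. It **represents** $f$ if $K(s,-s)=f(-s^2)$. Such an $f$ belongs to the cone $\mathcal P_d$ of polynomials of degree at most $d$ that are nonnegative on $[0,\infty)$. Sums and products of positive kernels are positive, and they represent the corresponding sums and products.

By observability, the map
$$
g\mapsto h_g(s)=(1-s)^d\,C\operatorname{adj}\!\Big(\frac{1+s}{1-s}I-A\Big)g
$$
is an isomorphism from $\mathbb R^n$ onto the polynomials of degree at most $d$. It induces a linear bijection
$$
Q=\sum_ig_ig_i^T\quad\longleftrightarrow\quad K_Q=\sum_ih_{g_i}(s)h_{g_i}(s')\tag{7}
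$$
between covariances and positive kernels.

Let $f_Q$ be the polynomial represented by $K_Q$. At $z=(1+\mathrm ix)/(1-\mathrm ix)$, the value $f_Q(x^2)$ equals $(1+x^2)^d|\det(zI-A)|^2$ times the output spectrum generated by $\omega_k$. Thus $f_Q$ and $\pi(Q)$ determine each other linearly. The set $\mathcal S(Q)$ corresponds to all positive kernels representing $f_Q$.

Define
$$
\alpha_d=\begin{cases}1,&d\le2,\\ 1/(d-1),&d\ge3\text{ odd},\\ 1/(d-2),&d\ge4\text{ even}.\end{cases}
$$

**Theorem 2.** *(a) There is a map $\sigma$ that assigns to each $f\in\mathcal P_d$ a positive kernel of order $d$ representing it, and is $\alpha_d$-Hölder on bounded sets.*

*(b) For $d\ge3$ and every small $\epsilon>0$, there are $f,g$ in a fixed bounded subset of $\mathcal P_d$ with $\|f-g\|\lesssim\epsilon$ whose sets of representing positive kernels are at distance $\gtrsim\epsilon^{\alpha_d}$.*

*Proof.* The map is constructed in Section 4. See Appendix B for (a) and Appendix C for (b). ∎

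## 4. Identification Algorithms

### 4.1 Covariance Fitting

The first algorithm is the covariance stage of [1], written in the variable $Q$ and with $n$ positive lags. The map $\hat\pi$ is $\pi$ computed from $(\hat A,\hat C)$. If these estimates violate Assumption 1, an event of vanishing probability, the output is set to zero.

**Algorithm 1: Fit a Covariance**

1. Subtract from each output sample the average of all samples with the same phase.
2. Compute the sample correlations $\hat\Xi_{rr}^0,\dots,\hat\Xi_{rr}^n$ of the residuals.
3. Return any minimizer $\hat Q$ of $\sum_{l=1}^n\|\hat C\hat A^l\hat\pi(Q)-\hat\Xi_{rr}^l\|_F^2$ subject to $Q\succeq0$ and $\hat C\hat\pi(Q)\preceq\hat\Xi^0_{rr}$.

### 4.2 Kernel Selection for Monic Polynomials

Put $w=ss'$ and $Y=(s+s')^2$. For $e\ge0$, the positive kernel $w+e$ represents $t+e$. A quadratic $q=t^2+at+b$ is represented by
$$
q(w)+\varrho Y=(s^2+\varrho)(s'^2+\varrho)+(a+2\varrho)ss'+(b-\varrho^2),\tag{8}
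$$
which is positive if $a+2\varrho\ge0$ and $\varrho^2\le b$.

The positive roots of a polynomial in $\mathcal P_d$ have even multiplicity. They are treated below as conjugate pairs with zero imaginary part.

For a real monic $F$ of even degree, let $\ell(F)$ be the length of $\{t\in\mathbb R:F(t)<0\}$. Replacing each root by its real part preserves the sign of $F$ almost everywhere. If these real parts are $x_1\le x_2\le\cdots$, it follows that
$$
\ell(F)=\sum_i(x_{2i}-x_{2i-1}).\tag{9}
$$

**Algorithm 2: Select a Kernel**

*Data:* a monic $f\in\mathcal P_d$ of degree $d$. *Result:* a positive kernel representing $f$.

1. If $d\le1$, return $f(w)$.
2. Put $f_1=(f-f(0))/t$, $c_0=\min_{t\ge0}f$ and $c_1=\min_{t\ge0}f_1$. Set
$$
\tilde f=f-c_0-c_1^+t,\qquad f_*=t(f_1-c_1).
$$
3. Compute the roots $\zeta_j=x_j+\mathrm iy_j$ of $\tilde f$, with $x_1\le\dots\le x_d$. Set
$$
K_0=\prod_{\text{conjugate pairs}}\big((w-x)^2+y^2+x^+Y\big)\prod_{\text{real roots }x\le0}(w-x).
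$$
4. If $d=2$ or $d$ is odd, return $c_0+c_1^+w+K_0$.
5. Choose $\theta\in[0,1]$ such that
$$
\sum_jx_j^--2\theta\sum_ix_{2i}^-=\ell(f_*).\tag{10}
$$
6. Put $q_i=(t-x_{2i-1})(t-x_{2i})$ and $\varrho_i=x_{2i}^+-\theta x_{2i}^-$. Let $K_0^\flat$ be $K_0$ with every $y$ replaced by zero. Return
$$
c_0+c_1^+w+(K_0-K_0^\flat)+\prod_{i=1}^{d/2}\big(q_i(w)+\varrho_iY\big).\tag{11}
$$

**Lemma 2.** *For $d\geq2$, both $\tilde f$ and $f_*$ belong to $\mathcal P_d$ and have a multiple root in $[0,\infty)$. If $d$ is even, then*
$$
\ell(\tilde f)\le\ell(f_*)\le\sum_jx_j^- .
$$

*Proof.* See Appendix A. ∎

For even $d$, the two numbers $x_{2i-1},x_{2i}$ are either equal and positive, or both nonpositive. By (9), the left side of (10) runs from $\sum x_j^-$ to $\ell(\tilde f)$ as $\theta$ runs from $0$ to $1$. Lemma 2 therefore makes Step 5 feasible.

All factors in Steps 3 and 6 are positive, by (8) and the linear case. Expanding in the variables $y^2$ shows that $K_0-K_0^\flat$ is positive too. It represents $\tilde f-\prod q_i$, so (11) represents $f$.

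### 4.3 Nominal Covariance Estimation

To cover all of $\mathcal P_d$, first let $\|f\|=1$ and put $m_j(f)=\min_{|t|=j}|f(t)|$ for $j=1,\dots,d+1$. At least one of these circles contains no root. By compactness, $\max_jm_j(f)\ge2c$ for a fixed $c>0$.

Whenever $m_j(f)\ge c$, factor
$$
f(t)=\beta\,f^{\rm in}(t)\,t^kf^{\rm out}(1/t),\qquad k=d-\deg f^{\rm in}.\tag{12}
$$
Here $f^{\rm in}$ is monic and contains the roots in $|t|<j$. The polynomial $f^{\rm out}$ is monic of degree $k$. Its roots are the reciprocals of the other roots, padded with zeros. Both factors are nonnegative on $[0,\infty)$, and $\beta>0$.

Apply Algorithm 2 to both factors and set
$$
\sigma_j(f)=\beta\,K^{\rm in}(s,s')\,(ss')^kK^{\rm out}(1/s,1/s').
$$
This is a positive kernel representing $f$. Let $\sigma(f)$ be the average of the $\sigma_j(f)$ with weights proportional to $(m_j(f)-c)^+$. Extend $\sigma$ to $\mathcal P_d$ by positive homogeneity.

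**Algorithm 3: Estimate a Nominal Covariance for $p=1$**

1. Obtain $\hat Q$ from Algorithm 1.
2. Compute its polynomial $\hat f\in\mathcal P_d$ from (7), using $(\hat A,\hat C)$.
3. Return the covariance corresponding to $\sigma(\hat f)$ under the same bijection.

## 5. Convergence Analysis

### 5.1 Accuracy of the Correlation Fit

**Lemma 3.** *Under Assumptions 1–3, Algorithm 1 satisfies $\|\pi(\hat Q)-\pi(Q)\|=O_P(N^{-1/2})$, uniformly over bounded $Q$.*

*Proof.* The process $r_k$ is Gaussian with geometrically decaying correlations. Its $T$ phase averages and the errors of its sample correlations therefore have mean square $O(1/N)$. Hence $\hat\Xi^l_{rr}-\Xi^l_{rr}=O_P(N^{-1/2})$.

Since $R\succ0$, the true $Q$ is feasible with probability tending to one. The linear map $\Gamma(Q)=(CA^l\pi(Q))_{l=1}^n$ depends smoothly on $(A,C)$. Comparing the objective at $\hat Q$ and at $Q$ gives
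$$
\|\pi(\hat Q-Q)\|\lesssim\|\Gamma(\hat Q-Q)\|=O_P(N^{-1/2})\,(1+\|\hat Q\|).
$$
By (2), $\hat Q=O_P(1)$, and the claim follows. ∎

The lower bounds use Le Cam's two-point method [11].

**Lemma 4.** *Under Assumptions 1–2, there is $c>0$ with the following property. Suppose $\|\pi(Q_1)-\pi(Q_2)\|\le cN^{-1/2}$, and let $\mathcal T_1,\mathcal T_2$ be sets at distance at least $2h$. Then every estimator satisfies*
$$
\max_{i=1,2}\mathbb P_{Q_i}\{\operatorname{dist}(\hat Q,\mathcal T_i)\ge h\}\ge1/4 .
$$

*Proof.* The measured inputs are independent of the outputs and have the same law in both cases. The stacked outputs have equal means, and their covariances satisfy $\Sigma_i\succeq\lambda_{\min}(R)I$. By (1), $\|\Sigma_1-\Sigma_2\|_F^2\lesssim N\|\pi(Q_1-Q_2)\|^2$. The sum of the two Kullback–Leibler divergences is therefore
$$
\tfrac12\operatorname{tr}\big[\Sigma_1^{-1}(\Sigma_2-\Sigma_1)\Sigma_2^{-1}(\Sigma_2-\Sigma_1)\big]\lesssim c^2 .
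$$
For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. The two events $\{\operatorname{dist}(\hat Q,\mathcal T_i)<h\}$ are disjoint, so the two error probabilities sum to at least $1/2$. ∎

### 5.2 Rate of Covariance Estimation

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $Q_0\ne0$ be identifiable with zero order $\kappa$. The minimax rate in Problem 1 is*
$$
N^{-1/2}\quad(\kappa=0),\qquad N^{-1/(4\kappa)}\quad(\kappa\ge1).
$$
*Algorithm 1 attains it without knowing $Q_0$ or $\kappa$. The lower bound persists among covariances of rank at most $\operatorname{rank}Q_0$. If $\operatorname{rank}Q_0<p$, these may also be required to be identifiable.*

*Proof.* For the upper bound, use Lemma 3 and apply Theorem 1(b), centered at $Q_0$, to both $\hat Q$ and $Q$.

For the lower bound, take $Q'$ from Theorem 1(c), with $\epsilon$ a small multiple of $N^{-1/2}$. Apply Lemma 4 to $\{Q_0\}$ and $\{Q'\}$. If $\operatorname{rank}Q_0<p$, Lemma 1 makes $Q'$ identifiable by an arbitrarily small perturbation that respects the rank bound. ∎

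### 5.3 Rate of Nominal Covariance Estimation

**Theorem 4.** *Suppose Assumptions 1–3 hold. The minimax rate in Problem 2 is as follows.*

| Plant | Minimax rate | Attained by |
|---|---|---|
| $p=n$ | $N^{-1/2}$ | Algorithm 1 |
| $p=1$, $n\in\{2,3\}$ | $N^{-1/2}$ | Algorithm 3 |
| $p=1$, $n\ge4$ | $N^{-1/(4\lfloor n/2\rfloor-4)}$ | Algorithm 3 |
| $1<p<n$ | $1$ (no uniform consistency) | any constant estimator |

*The last lower bound already holds among identifiable covariances of rank one.*

*Proof.* Since $\pi$ is Lipschitz and $\pi(I)\neq0$, the nominal sets of $I/2$ and $(1/2+\epsilon)I$ are at distance $\gtrsim\epsilon$. Lemma 4 thus gives the lower bound $N^{-1/2}$ for every plant. If $p=n$, then $\pi$ is injective, and Lemma 3 matches this bound.

Let $p=1$ and $d=n-1$. The bijection (7) and its inverse depend smoothly on $(A,C)$. Lemma 3 gives $\|\hat f-f_Q\|=O_P(N^{-1/2})$. By Theorem 2(a), the output of Algorithm 3 is within $O_P(N^{-\alpha_d/2})$ of the covariance corresponding to $\sigma(f_Q)$. That covariance belongs to $\mathcal S(Q)$.

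For the matching lower bound when $n\ge4$, take the pair in Theorem 2(b), with $\epsilon$ a small multiple of $N^{-1/2}$. Multiply both polynomials by a fixed small constant. By (2), their covariances then lie below $I$. Lemma 4, applied to the two nominal sets, gives the rate $N^{-\alpha_d/2}$. Finally, $2/\alpha_d=4\lfloor n/2\rfloor-4$.

Let $1<p<n$. Choose a nonzero $v\in\ker C$ with $|v|<1$ and $|Av|<1$. Put $Q_1=vv^T$ and $Q_2=Avv^TA^T$. Then $\Xi(Q_1-Q_2)=vv^T$, so $Q_1\ne Q_2$ and $\pi(Q_1)=\pi(Q_2)$.

By Lemma 1, both matrices are limits of identifiable rank-one covariances. For each $N$, choose approximations close enough to satisfy the hypothesis of Lemma 4. Their nominal sets are singletons, and their distance can be kept above $\|Q_1-Q_2\|/2$. ∎

## 6. Examples

### 6.1 Removing One Sensor

The covariance experiment of [1] uses $A=\operatorname{diag}(0.8,0.2)$ and two sensors. Keep only the second sensor, $C=[1\ \ 1]$, and take
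$$
Q_0=\begin{bmatrix}1&-4\\-4&16\end{bmatrix}.
$$
The only noise zero is $z=1$, with $v=(1,-1)^T$. Thus $Q_0$ is identifiable, and its local minimax rate is $N^{-1/4}$.

Algorithm 3 nevertheless finds a nominal solution at rate $N^{-1/2}$. The rates differ because covariances near $Q_0$ need not be identifiable, and Problem 2 does not penalize that ambiguity.

### 6.2 Higher Orders

For one output, Remark 1 gives a covariance $Q_0$ with $\kappa=n-1$. By Theorem 1(c), an $O(N^{-1/2})$ perturbation of its correlations can place an SDP minimizer at distance $\gtrsim N^{-1/(4n-4)}$ from $\mathcal S(Q_0)$. The table compares this exponent with the uniform exponent of Algorithm 3.

| Order $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Unfavorable SDP minimizer | 1/4 | 1/8 | 1/12 | 1/16 | 1/20 | 1/24 |
| Algorithm 3 (optimal) | 1/2 | 1/2 | 1/4 | 1/4 | 1/8 | 1/8 |

Now take such a plant of order $n-1\ge2$ and append one decoupled stable state, with a nonzero pole, its own sensor and no process noise. Then $p=2$, $\operatorname{rank}Q_0=1$ and $\kappa=n-2$. By Theorem 3, the local minimax rate is $N^{-1/(4n-8)}$, even if the covariance is known to be identifiable and of rank one.

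## 7. Conclusion

Without strong detectability, the zeros of the noise channel determine which covariances are identifiable and how fast they can be estimated. At those covariances, the SDP of discrete-cISSIM is locally optimal. For nominal solutions, a different selection attains the best uniform rate with one output, while no uniform rate exists for $1<p<n$. The constants depend on the plant. Singular $A$, singular $R$ and growing system order are not covered.

## Appendix A. Proof of Lemma 2

The polynomial $f_1-c_1$ is nonnegative on $[0,\infty)$. It either vanishes at $0$ or has a positive multiple root. In both cases $f_*$ has a multiple root $t_0\ge0$. If $c_1\ge0$, then $\tilde f=f_*$, and the inequalities follow from (9).

Suppose $c_1=-\mu<0$. Then $c_0<f(0)$, so $\tilde f$ has a positive multiple root. Also,
$$
\tilde f(t)-f_*(t)=\mu(t_1-t),\qquad t_1=\tilde f(0)/\mu>0 .\tag{13}
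$$
Thus $f_*<\tilde f$ on the negative axis, which proves the first inequality.

At $t_0$, equation (13) gives $\tilde f(t_0)=\mu(t_1-t_0)$ and $\tilde f'(t_0)=-\mu$. Since $\tilde f\ge0$ to the right of $t_0$, it follows that $t_0<t_1$. The logarithmic derivative then gives
$$
\sum_j\beta_j=1,\qquad \beta_j=\frac{(t_1-t_0)(x_j-t_0)}{|\zeta_j-t_0|^2}.
$$
If $\beta_j>0$, put $c=\min(1,\beta_j)$. The root $\zeta_j$ lies in the closed disc with diameter $[t_0,\,t_0+(t_1-t_0)/c]$. This disc is contained in the disc with diameter $[0,t_1/c]$, so $t_1x_j/|\zeta_j|^2\ge c$. Summing over $j$ gives
$$
\sum_{x_j>0}\frac{x_j}{|\zeta_j|^2}\ge\frac1{t_1}.\tag{14}
$$

Let $E\ge\sum_jx_j^-$, and consider $\tilde f(-E)/\tilde f(0)=\prod_j(1+E/\zeta_j)$. The roots with $x_j>0$ occur in conjugate pairs. By (14), they contribute
$$
\prod_{x_j>0}|1+E/\zeta_j|\ \ge\ \prod_{x_j>0}\Big(1+\frac{Ex_j}{|\zeta_j|^2}\Big)\ \ge\ 1+\frac E{t_1}.
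$$
Because $d$ is even, the remaining roots can be grouped into real quadratics $t^2+at+b$ with $b>0$ and $0\le a\le E$. Each contributes $1+E(E-a)/b\ge1$.

Therefore $\tilde f(-E)\ge\mu(t_1+E)$, and (13) gives $f_*(-E)\ge0$. The set where $f_*<0$ lies in $(-\sum_jx_j^-,0)$, which proves the second inequality. ∎

## Appendix B. Proof of Theorem 2(a)

The following lemma refines Ostrowski's homotopy argument for polynomial roots [12].

**Lemma 5.** *Let $F,F'\in\mathcal P_d$ be two monic polynomials of degree $d\ge2$ with bounded coefficients and $\|F-F'\|\le\epsilon$. Suppose each has a root of multiplicity at least $k\in\{1,2\}$ in $[0,\infty)$. Let $\delta$ be the diameter of the roots of $F$. Let $\rho$ be the least possible maximum distance in a matching of the two root multisets. Then*
$$
\rho^{d-k}(\delta+\rho)^{k-1}\lesssim\epsilon .
$$

*Proof.* Call the specified roots $t_0$ and $t_0'$. The difference $F'-F$ is nonnegative at $t_0$ and nonpositive at $t_0'$, so it vanishes between them. Every root $\zeta$ of $F+\vartheta(F'-F)$, with $0\le\vartheta\le1$, therefore satisfies
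$$
|F(\zeta)|\lesssim\epsilon\max(|\zeta-t_0|,|\zeta-t_0'|).\tag{15}
$$
Among all these roots, choose $\zeta$ farthest from the root set of $F$. Let $r_1\le\dots\le r_d$ be its distances to the roots of $F$.

Throughout the homotopy, the roots stay in the union of the closed discs of radius $r_1$ about the roots of $F$. Each connected component keeps its number of roots, so $\rho\le2dr_1$. Assume $r_1>0$, since otherwise the claim is immediate.

The multiplicity assumption gives $|\zeta-t_0|\le r_{d-k+1}$. Since $t_0'$ is within $\rho$ of $k$ roots of $F$, it also gives $|\zeta-t_0'|\le r_{d-k+1}+\rho$. Thus (15) becomes $\prod_jr_j\lesssim\epsilon\,r_{d-k+1}$. Cancel this factor and use $r_j\gtrsim\rho$ and $r_d\ge\delta/2$. ∎

**Monic polynomials of degree at most two or of odd degree.** Degrees $0$ and $1$ are immediate. For $d\ge2$, consider two inputs of Algorithm 2 with bounded coefficients, at distance $\epsilon\le1$. The minima in Step 2 are attained in a fixed interval. Hence $c_0$, $c_1$, $\tilde f$ and $f_*$ are Lipschitz in $f$.

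Fix a compact box of large positive $(s,s')$. The supremum over this box is a norm on kernels of order $d$. On the box,
$$
K_0=\prod_{j=1}^d\big((w-x_j)^2+y_j^2+x_j^+Y\big)^{1/2}=:\Psi(x,x^+,y^2),\tag{16}
$$
where $\Psi$ is smooth. Thus $K_0$ is Lipschitz in the roots. Lemma 5 with $k=1$ bounds its change by $O(\epsilon^{1/(d-1)})$. This settles $d=2$ and odd $d$.

**Monic polynomials of even degree $d\ge4$.** Put $\eta=\epsilon^{1/(d-2)}$, and write $\Delta$ for the difference between the two runs of the algorithm.

Apply Lemma 5 with $k=1$ to $f_1-c_1$, which has degree $d-1$, and use (9). Apply it also with $k=2$ to $\tilde f$, and let $\delta,\rho$ refer to this second application. The results are
$$
|\Delta\ell(f_*)|\lesssim\eta,\qquad \rho(\delta+\rho)\lesssim\eta .\tag{17}
$$

Let $t_0\ge0$ be a multiple root of the first $\tilde f$. All roots in both runs are within $\delta+\rho$ of $t_0$. In particular, $|y_j|\le\delta+\rho$ and $x_j^-\le\delta+\rho$.

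By (16), $K_0-K_0^\flat=\Psi(x,x^+,y^2)-\Psi(x,x^+,0)$. Its derivatives in $y^2$ are bounded, and its derivatives in $(x,x^+)$ are $O(\max_jy_j^2)$. Its change is therefore $O(\rho(\delta+\rho))=O(\eta)$.

It remains to control the product $P$ in (11). Write $q_i=t^2+a_it+b_i$ and $v_i=(a_i,b_i,\varrho_i)$. Then $P$ is a polynomial in the $v_i$ that is invariant under their permutations. Every $v_i$ is within $O(\delta+\rho)$ of $v^\circ=(-2t_0,t_0^2,t_0)$. By symmetry, the gradients of $P$ in the different $v_i$ coincide at $(v^\circ,\dots,v^\circ)$. Consequently,
$$
\|\Delta P\|\lesssim\Big|\sum_i\Delta v_i\Big|+(\delta+\rho)\max_i|\Delta v_i|.\tag{18}
$$

The sorted real parts move by at most $\rho$. By (10),
$$
\theta x_{2i}^-=\frac{e\,x_{2i}^-}{\sum_kx_{2k}^-},\qquad e=\tfrac12\Big(\sum_jx_j^--\ell(f_*)\Big).
$$
This quotient, defined as zero at the origin, is Lipschitz in $(e,x_2^-,x_4^-,\dots)$ on the convex cone $0\le e\le\sum_kx_{2k}^-$. Hence $|\Delta v_i|\lesssim\rho+\eta$, and the second term of (18) is $O(\eta)$.

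For the first term, let $a$ be the coefficient of $t^{d-1}$ in $f$. Using the same $t_0$ in both runs,
$$
\sum_ia_i=a,\qquad \sum_i\varrho_i=\frac{\ell(f_*)-a}{2},
$$
$$
\sum_ib_i=\sum_i(x_{2i-1}-t_0)(x_{2i}-t_0)-t_0a-\frac d2t_0^2 .
$$
By (17), all three sums change by $O(\eta)$. Thus Algorithm 2 is $\alpha_d$-Hölder.

**General polynomials.** On the compact set $\{f\in\mathcal P_d:\|f\|=1,\ m_j(f)\ge c\}$, the degrees in (12) are locally constant. The factors are locally Lipschitz, because the power sums of the inner roots are contour integrals over $|t|=j$ involving the logarithmic derivative of $f$.

Since $\alpha_k\ge\alpha_d$ for $k\le d$, each $\sigma_j$ is locally $\alpha_d$-Hölder on its compact domain, and hence $\alpha_d$-Hölder there. The weights are Lipschitz and vanish when $m_j(f)\le c$, so the weighted average has the same exponent. Homogeneous extension preserves this exponent on bounded sets. ∎

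## Appendix C. Proof of Theorem 2(b)

First let $d=2m+1\ge3$. Put $W(t)=\prod_{j=1}^{m-1}(t-j)$, and let $L$ be a Lipschitz constant of $W^2$ on $[0,1]$. For small $\eta>0$, define
$$
f=(t+2\eta)(t-\eta)^2W^2,\qquad g=f+W(0)^2(3\eta^2t-2\eta^3)+2L\eta^3t .
$$
For $t\ge\eta$, we have $g\ge f\ge0$. The identity $(t+2\eta)(t-\eta)^2=t^3-3\eta^2t+2\eta^3$ gives
$$
g=t^3W^2+(3\eta^2t-2\eta^3)\big(W(0)^2-W^2\big)+2L\eta^3t .
$$
Therefore
$$
t^3W^2\le g\le t^3W^2+4L\eta^3t\qquad(0\le t\le\eta).\tag{19}
$$
Thus $f,g\in\mathcal P_d$, and $f-g$ has degree at most one.

For a positive kernel of order $d$, write the vector of its polynomials as
$$
(h_i(s))_i=e(-s^2)+s\,o(-s^2),\qquad \deg e,\ \deg o\le m .
$$
The kernel represents $|e(t)|^2+t|o(t)|^2$. Its coefficient of $(ss')^{d-1}$ is $\Lambda=|e_m|^2$, where $e_m$ is the coefficient of $t^m$ in $e$.

If the kernel represents $f$, then $e$ vanishes at $\eta,1,\dots,m-1$. Hence $e=e_m(t-\eta)W$. Evaluating at $t=0$ gives $\Lambda=2\eta$.

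If it represents $g$, then (19) gives $e(0)=0$ and $|e(\eta^{3/2})|\lesssim\eta^{9/4}$. Also $|e(j)|\le\sqrt{g(j)}\lesssim\eta$ for $1\le j<m$. Lagrange interpolation at these $m+1$ nodes gives $|e_m|\lesssim\eta^{3/4}$. Fix $\eta$ small enough that $\Lambda\le\eta$ for every such kernel.

Now put $f_\delta(t)=\delta^df(t/\delta)$ and $g_\delta(t)=\delta^dg(t/\delta)$ for $0<\delta\le1$. These polynomials are uniformly bounded and differ by $O(\delta^{d-1})$. Their positive kernels are exactly the rescaled kernels $\delta^dK(s/\sqrt\delta,s'/\sqrt\delta)$, and this rescaling multiplies $\Lambda$ by $\delta$. The two kernel sets are therefore at distance $\gtrsim\delta$. Take $\delta=\epsilon^{1/(d-1)}$.

For even $d\ge4$, use the pair of degree $d-1$. In a polynomial represented by a positive kernel of order $d$, the coefficient of $t^d$ is the sum of the squared coefficients of $s^d$ in the $h_i$. All positive kernels representing this pair thus have order $d-1$. The odd case gives the exponent $1/(d-2)$. ∎
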